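# Dynamic Pricing with Multiple Products and Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $n$ products. The mean demand for each product is a bounded nondecreasing function, the link, of a linear combination of all prices. Both the links and the coefficients are unknown, and the demand noise is only assumed to have bounded variance. We show that regret $O(T^{2/3}\log^{5/3}T)$ is attainable for every $n$ in two settings. In the first, the links are Lipschitz and the admissible prices form a polytope. In the second, the links may be discontinuous, prices range over $[0,1]^n$, and own-price effects dominate cross-price effects by a known margin. Revenue need not be concave or have a unique maximizer. If prices range over a box and the signs of the coefficients are known, the bound grows only as $n^{7/3}$.

On $[0,1]^n$ the exponent $2/3$ is optimal. For $s\ge2$ and $n\ge4s+1$, it remains optimal in the worst case over links with $s$ bounded derivatives, even if the links are revealed to the seller. The single-product exponent $(s+1)/(2s+1)$ is recovered if, in addition to this smoothness, the slopes of the links are bounded away from zero and the signs are known.

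*Keywords:* dynamic pricing; demand learning; single-index models; minimax regret

## 1. Introduction

A firm that sells several products has to learn how each price affects each demand. Den Boer [5] models the mean demand for product $k$ as
$$h_k(\beta_{k0}+\beta_{k1}p_1+\dots+\beta_{kn}p_n).$$
His seller does not know the demand distribution or the coefficients $\beta$, but does know the smooth, strictly increasing links $h_k$ and the variance functions. If revenue has a unique, interior, nondegenerate maximum, his policy has regret $O(T^{2/3})$, or $O(\sqrt{T\log T})$ for canonical links. Keskin and Zeevi [9] study linear links.

The link is the shape of the demand curve, and a firm has little reason to know it. This paper asks what can be achieved when the links are unknown as well.

For one product the answer is classical. Monotonicity alone gives regret of order $T^{2/3}$ (Kleinberg and Leighton [10]), and $s$ bounded derivatives give order $T^{(s+1)/(2s+1)}$ (Wang et al. [16]), both up to logarithms. For $n$ products, treating revenue as a general Lipschitz function gives the exponent $(n+1)/(n+2)$ (Kleinberg et al. [11]; see Besbes and Zeevi [1] for finite inventories). Concavity assumptions avoid this deterioration (Miao and Wang [13]).

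Unknown links have been studied in contextual pricing, where the index involves exogenous features and one price is chosen (Fan et al. [7], Tullii et al. [15], Gong et al. [8]). The demand model closest to ours is that of Bracale et al. [2]. They consider competing sellers with unknown links that satisfy a generalized concavity condition, and obtain regret of order $T^{5/7}$ against each seller's best response. To our knowledge, the optimal rate for maximizing total revenue with unknown monotone links has not been determined.

Our main result, Theorem 1, is that the exponent $2/3$ is attainable for any number of products. It holds for Lipschitz links on a polytope. It also holds for arbitrary monotone links on $[0,1]^n$ when own-price effects dominate. No lower bound on the slopes of the links is needed, so the coefficients need not even be identifiable.

Theorem 2 shows that the exponent is optimal on $[0,1]^n$, and reveals an effect that is absent for one product. With $n\ge4s+1$ products and $s\ge 2$, a bound on $s$ derivatives does not improve the worst-case exponent, and neither does knowledge of the links. Theorem 3 shows that smoothness becomes useful again when the links are uniformly steep.

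The main difficulty is the cost of learning the coefficients. They can only be learned where a link rises, and a small rise may be hidden anywhere. Searching for all rises of height $\varepsilon$ takes about $\varepsilon^{-3}$ periods, which leads to regret $T^{3/4}$. Our policy searches by slightly perturbing prices that are already nearly optimal. If an index is known up to $\delta$, then about $1/\delta$ locations need inspection, and the perturbation costs about $\delta$ per period. These factors cancel. Expensive experiments are run only after a rise has been found, and this happens $O(\log^2T)$ times per product.

Sections 2 and 3 describe the model and the policy, and §4 states the regret bounds. Section 5 discusses their scope, and §6 gives examples showing what fails without our assumptions. The results of §§2–4 are proved in §7.

## 2. Model, assumptions, and estimation method

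### 2.1. Model and notation

The admissible prices form a polytope $\mathcal P\subset[0,1]^n$ with more than one point. In period $t=1,\dots,T$, where $T\ge3$, the seller charges $p(t)\in\mathcal P$ and observes the demands $d_{1t},\dots,d_{nt}$. Let $\mathcal F_{t-1}$ contain the earlier observations and the seller's randomization. We assume
$$E[d_{kt}\mid\mathcal F_{t-1}]=f_k(p(t)),\qquad \operatorname{Var}(d_{kt}\mid\mathcal F_{t-1})\le\sigma^2,$$
where $\sigma\ge1$ is known and
$$f_k(p)=h_k\Big(\beta_{k0}+\sum_j\beta_{kj}p_j\Big)\in[0,1],\qquad h_k\text{ nondecreasing}.$$
Demands for different products may be dependent.

Put $r(p)=\sum_kp_kf_k(p)$ and $r^*=\sup_{\mathcal P}r$. The *loss* of a policy is $\sum_{t\le T}(r^*-r(p(t)))$, and $\operatorname{Regret}(T)$ is the expected loss.

After rescaling the argument of $h_k$, we can write
$$f_k=g_k\circ u_k,$$
where $u_k$ is affine with $u_k(\mathcal P)=[0,1]$ and $g_k:[0,1]\to[0,1]$ is nondecreasing. We call $u_k$ the *index* of product $k$. One of the following two conditions is assumed, and the seller knows which one and its constant.

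**(L)** Every $g_k$ is Lipschitz with constant $L\ge1$. In this case put $\kappa=1$.

**(D)** $\mathcal P=[0,1]^n$, and for some $\kappa\in(0,1]$ and all $k$,
$$-\partial_ku_k-\sum_{j\ne k}|\partial_ju_k|\ge\kappa .$$
In this case put $L=1$.

Under (D) we have $\sum_j|\partial_ju_k|=1$. Hence, for $p,q\in\mathcal P$,
$$\|q-p\|_\infty\le\lambda,\quad q_k=p_k-\lambda\quad\Longrightarrow\quad\kappa\lambda\le u_k(q)-u_k(p)\le\lambda.\tag{1}$$

The next condition is removed in Corollary 1.

**(E)** For each $k$, the seller knows vertices $v_k^-,v_k^+$ of $\mathcal P$ with $u_k(v_k^-)=0$ and $u_k(v_k^+)=1$.

Under (E), the price $e_k(x)=(1-x)v_k^-+xv_k^+$ has index exactly $x$.

If $\mathcal P$ is a box, let $N=n$ and let $V_k$ consist of the vertices adjacent to $v_k^-$ or $v_k^+$. Otherwise, let $V_k$ be the set of all vertices and $N$ their number. In both cases $|V_k|\le2N$ and, for either choice of sign, every $p\in\mathcal P$ has a representation
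$$p-v_k^\pm=\sum_{v\in V_k}\lambda_v(v-v_k^\pm),\qquad\lambda_v\ge0,\quad\sum_v\lambda_v\le N.\tag{2}$$

*Notation.* We write $\ell=\log T$, and $|J|$ for the length of an interval $J$. Powers of two may have negative exponents. Constants in $O(\cdot)$ are absolute unless stated otherwise.

A *layer* is an interval $[2^{-i-1},2^{-i}]$ with $i\ge1$, or its image under $x\mapsto1-x$. For a layer $J$, let $J^*\subset(0,1)$ be the set of points within distance $|J|/2$ of $J$.

### 2.2. Discussion of model assumptions

Given known upper bounds on prices and mean demands, restricting both to $[0,1]$ is a choice of units. The links in [5] satisfy (L) for some $L$.

Condition (D) is diagonal dominance. It ensures that a common reduction of all prices lowers no demand. For $n=1$ it only says that demand is nonincreasing in the price.

On a box, (E) holds as soon as the signs of the coefficients are known. This is the case, for example, if all products are known to be substitutes.

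### 2.3. Estimation of demands and indices

**Measurements.** Let $B$ be the smallest odd integer with $B\ge8\log(nT^2)$. To *measure $p$ with accuracy $\eta\le1$*, charge $p$ for $B$ blocks of $\lceil4\sigma^2/\eta^2\rceil$ periods each. For each product, report the median of the block averages. This is the median-of-means estimator; see Bubeck et al. [3] for its use in bandit problems.

Let $\mathcal A$ be the event that, in every completed measurement, each reported value is within the requested accuracy of the true mean.

**Lemma 1.** *For any policy, $P(\mathcal A)\ge1-1/T$.*

**Calibration.** For each product the seller keeps a convex set $K_k$ of possible indices. Initially it consists of all affine $u:\mathcal P\to[0,1]$ with $u(v_k^-)=0$ and $u(v_k^+)=1$. Write
$$I_k(p)=[a_k(p),b_k(p)]=\{u(p):u\in K_k\}.$$

The procedure below shrinks $K_k$, given an interval $W$ across which $g_k$ rises by at least $\gamma$. The idea of locating a rise along a known segment, and then recovering the direction there, comes from work on noiseless ridge functions by Cohen et al. [4].

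> **Procedure $\mathrm{CAL}(k,W,\gamma,\delta)$**
>
> Put $\omega=\delta/(100N)$. Let $M$ be the smallest power of two with $|W|/M\le\omega$. All measurements have accuracy $\gamma/(8M)$, and only the values for product $k$ are used.
>
> 1. Measure $e_k(\cdot)$ at both endpoints of $W$. Then bisect $\log_2M$ times, each time measuring the midpoint and keeping the half with the larger measured increment. Let $[x,x']$ be the final interval, and $y$ the average of the values measured at its endpoints.
> 2. Call a price *high* if its measured value is at least $y$, and *low* otherwise. Declare $v_k^-$ low and $v_k^+$ high.
> 3. For each $v\in V_k$, parametrize both legs of the path $v_k^-\to v\to v_k^+$ affinely by unit intervals. Bisect along this path until a low point $q_v$ and a high point are within parameter distance $\omega$.
> 4. Keep those $u\in K_k$ that satisfy $|u(q_v)-x|\le\omega$ for all $v\in V_k$.

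**Proposition 1 (Accuracy of calibration).** *Let $J$ be a layer, $W\subset J^*$, and $\delta\le\min(|W|,|J|)$. Suppose that $g_k$ rises by at least $\gamma>0$ across $W$ and that $u_k\in K_k$. On $\mathcal A$, the procedure has the following properties.*

(i) *It leaves $u_k$ in $K_k$.*

(ii) *Afterwards, $|I_k(p)|\le\delta/2$ whenever $I_k(p)$ meets $J$. If $W=J=[1/4,1/2]$, this bound holds for all $p\in\mathcal P$.*

(iii) *It takes $O\big(\sigma^2N^3(|W|/\delta)^2\gamma^{-2}\log(nT)\log(N/\delta)\big)$ periods.*

Apart from a logarithm, the duration depends on $\delta$ only through $|W|/\delta$. A rise that has been located precisely therefore gives precise information at little extra cost.

## 3. Adaptive pricing policy

Define
$$\Gamma=\sigma^2nN^3L/\kappa^2,$$
and let $\varepsilon$ be the smallest power of two with $\varepsilon^3\ge\Gamma\ell^5/T$. If $\varepsilon>1/4$, every policy satisfies the bound of Theorem 1, so assume $\varepsilon\le1/4$.

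Let $\rho=2^{-m}$ be the largest power of two not exceeding $\varepsilon/(2NL)$, and put $\delta_0=\kappa\rho/8$. Since $\Gamma\le T$, the numbers $m$, $\log(nT)$ and $\log(N/\delta_0)$ are $O(\ell)$.

Let $\bar v$ be the average of the vertices of $\mathcal P$, and put
$$\mathcal P^\circ=(1-2N\rho)\mathcal P+2N\rho\,\bar v .$$
Every $u\in K_k$ satisfies $1/(2N)\le u(\bar v)\le1-1/(2N)$. Hence $I_k(p)\subset[\rho,1-\rho]$ for $p\in\mathcal P^\circ$. The interval $[\rho,1-\rho]$ is the union of $2(m-1)$ layers.

For each product the seller keeps a list of *records* $(x,y)$, each asserting that $g_k(x)\le y$. The list starts with $(1,1)$. The optimistic demand at $p\in\mathcal P^\circ$ is
$$U_k(p)=\min\{y:(x,y)\text{ is a record for }k\text{ and }x\ge b_k(p)-2\delta_0\}.\tag{3}$$

> **Adaptive pricing policy $\Psi$**
>
> *Initialization.* Put $\varepsilon_0=\varepsilon/m$. For each $k$, measure $e_k(x)$ with accuracy $\varepsilon_0$ at every endpoint $x$ of a layer in $[\rho,1-\rho]$. Record $x$ together with the measured value plus $\varepsilon_0$. Call a layer *steep* for $k$ if its measured increment exceeds $3\varepsilon_0$. For each steep layer $J$, run $\mathrm{CAL}(k,J,\varepsilon_0,\kappa|J|/8)$.
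>
> Then repeat the following round until the horizon ends.
>
> *Pricing.* Choose $p\in\mathcal P^\circ$ at which $\sum_kp_kU_k(p)$ is within $n\varepsilon$ of its supremum.
>
> *Testing.* For $\eta=1,\frac12,\dots,\varepsilon$, measure $p$ with accuracy $\eta$, obtaining values $\hat f_k$. Stop as soon as some $k$ satisfies
> $$p_k\big(U_k(p)-\hat f_k\big)>12\eta.\tag{4}$$
> If this never happens, charge $p$ in all remaining periods.
>
> *Updating.* Take $k$ and $\eta$ from (4), and write $[a,b]=I_k(p)$.
>
> **(I)** If $b-a\le\delta_0$, add the record $(a,\hat f_k+\eta)$.
>
> **(II)** Otherwise, choose $\delta\in\{2\delta_0,4\delta_0,\dots\}$ with $\delta/2<b-a\le\delta$. Let $\gamma$ be the largest power of two not exceeding $\eta/p_k$. Define a *probe* $q$ as follows.
>
> - Under (L), put $\lambda=2\delta/(1-a)$ and $q=(1-\lambda)p+\lambda v_k^+$.
> - Under (D), put $\lambda=2\delta/\kappa$. If $p_k\ge\lambda$, let $q_j=\max(p_j-\lambda,0)$ for all $j$. Otherwise let $q=e_k(a+2\delta)$.
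>
> Measure $q$ with accuracy $\gamma$, obtaining $\tilde f_k$, and add the record $(a+2\delta,\tilde f_k+\gamma)$.
>
> **(IIa)** If $\tilde f_k-\hat f_k\le3\gamma$, end the round.
>
> **(IIb)** Otherwise, run $\mathrm{CAL}(k,W,\varepsilon,\delta)$ with $W=[a,a+3\delta/\kappa]$.

If an instruction cannot be carried out, the policy charges an arbitrary admissible price from then on.

Inequality (4) signals that $U_k(p)$ is too large. In case (I) the index of $p$ is known well enough to use the observation directly. In case (II) the probe either lowers $U_k$ on a whole range of indices or finds a rise that permits a new calibration.

The next two propositions assume (E) and either (L) or (D).

**Proposition 2 (Validity).** *On $\mathcal A$, all instructions can be carried out, and the following hold throughout.*

(i) *All records are correct, and $u_k\in K_k$ for all $k$.*

(ii) *If $p$ is tested with accuracy $\eta$, then $r^*-r(p)\le30n\eta$.*

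(iii) *In case (II), $I_k(p)$ meets a steep layer $J$. For this layer, $\delta\le\kappa|J|/8$ and $[a,a+3\delta/\kappa]\subset J^*$. The probe satisfies*
$$a+2\delta\le u_k(q)\le a+3\delta/\kappa.$$

**Proposition 3 (Number of rounds).** *On $\mathcal A$, the following hold for each product $k$.*

(i) *There are $O(\ell/\delta_0)$ rounds of type (I).*

(ii) *In any two rounds of type (IIa) with the same $(\gamma,\delta)$, the values of $a$ differ by more than $\delta$.*

(iii) *There are $O(\ell^2)$ rounds of type (IIb).*

## 4. Bounds on the regret

### 4.1. General link functions

**Theorem 1.** *Assume (E) and either (L) or (D). There is an absolute constant $C\ge1$ such that, with*
$$R_T=C\,n^{4/3}N\Big(\frac{\sigma^2L}{\kappa^2}\Big)^{1/3}T^{2/3}(\log T)^{5/3},$$
*the loss of $\Psi$ is at most $R_T$ with probability at least $1-1/T$, and $\operatorname{Regret}(T)\le R_T$.*

On a box, $n^{4/3}N=n^{7/3}$. Under (D), the bound is uniform over all nondecreasing links with values in $[0,1]$. Restarting on intervals of doubling length removes the need to know $T$.

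Condition (E) affects only the constant.

**Corollary 1.** *Assume (L) or (D), but not (E). If $\mathcal P$ has $V$ vertices, there is a policy with $\operatorname{Regret}(T)\le9V^{2n}R_T$.*

### 4.2. Smooth link functions

For an integer $s\ge1$, call an instance *$(s,L)$-smooth* if every $g_k$ is $C^s$ with $|g_k^{(j)}|\le L$ for $1\le j\le s$. Call it *$L$-steep* if $g_k'\ge1/L$ for all $k$.

**Theorem 2.** *Let $\mathcal P=[0,1]^n$, and let the demand noise be independent standard normal. For each $s\ge1$ there are constants $c_s>0$ and $L_s\ge1$ such that the following hold for all $T$, even under (E).*

(a) *For every $n$ and every policy, some $(s,L_s)$-smooth, $L_s$-steep instance satisfying (D) with $\kappa=1$ has*
$$\operatorname{Regret}(T)\ge c_s\,n\,T^{(s+1)/(2s+1)}.$$

(b) *Let $s\ge2$ and $n\ge4s+1$. There are links $h_1,\dots,h_n$, depending on $T$, such that every policy, even one that knows these links, has*
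$$\operatorname{Regret}(T)\ge c_s\,n\,T^{2/3}$$
*for some $\beta$. The resulting instance is $(s,L_s)$-smooth, has nonnegative cross-price coefficients, and satisfies (D) with $\kappa=1/2$.*

Part (a) is the familiar single-product bound (compare [10, 16]), included for completeness. With $s=1$, it shows that the exponent in Theorem 1 is optimal on $[0,1]^n$ for every $n$, both under (D) and under (L) with $L\ge L_1$.

Part (b) depends on cross-price effects. They allow the nearly optimal prices to form a curved surface, and a nearly flat link can hide a small gain on any small cap of that surface. Excluding nearly flat links restores the single-product rate.

**Theorem 3.** *Assume (E), and let $s$ and $L$ be known. There is a policy that, on all $(s,L)$-smooth, $L$-steep instances, has*
$$\operatorname{Regret}(T)=O\big(T^{(s+1)/(2s+1)}\log^2T\big),$$
*with a constant depending only on $\mathcal P$, $s$, $L$ and $\sigma$.*

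### 4.3. An auxiliary result

The lower bounds use a standard change of measure, stopped once experimentation has become expensive.

**Lemma 2.** *Let the noise be independent standard normal, and let the price set be any compact subset of $[0,1]^n$. Let $f^0$ be a reference demand function with revenue $r_0$, and put $\Delta=r_0^*-r_0$. Let $\theta$ be a random parameter, indexing demand functions $f^\theta$ and sets of prices $A_\theta$. Suppose that, for some $\eta,\alpha>0$:*

(i) *$f^\theta$ and $f^0$ differ for only one product, and for that product $0\le f^\theta-f^0\le\eta\mathbf 1_{A_\theta}$;*

(ii) *$r_\theta^*\ge r_0^*+\eta/2$;*

(iii) *$P(p\in A_\theta)\le\alpha(1+\Delta(p)/\eta)$ for every fixed $p$.*

*If $\alpha\le1/32$ and $\alpha\eta^2T\le1/8$, then the regret of every policy, averaged over $\theta$, is at least $\eta T/8$.*

## 5. Discussion

### 5.1. Computational aspects

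The endpoints of $I_k(p)$ are values of linear programs, and calibration uses only bisection. The pricing step is a nonconcave maximization in $n$ variables, and we make no claim that it can be carried out efficiently.

### 5.2. Quality of the regret bounds

On $[0,1]^n$, Theorems 1 and 2 agree in $T$ up to the factor $\log^{5/3}T$. With known signs, the best dependence on $n$ lies between $n$ and $n^{7/3}$. We leave both gaps open.

### 5.3. Comparison with known link functions

Up to a logarithmic factor, Corollary 1 attains the rate that [5] obtains for general links. It does so without knowledge of the links or variance functions, without moments beyond the second, and without conditions on the optimal price. On the other hand, [5] allows any compact convex price set. Section 6.3 shows that our uniform bound cannot be extended to all such sets.

Section 5.2 of [5] discusses whether $T^{2/3}$ can be improved for general links. Theorem 2(b) shows that, with enough products, no improvement is uniform over links with bounded derivatives. It does not concern bounds whose constants depend on a fixed, strictly increasing link.

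## 6. Examples

The last two examples adapt constructions used in the approximation of ridge functions by Doerr and Mayer [6] and Mayer et al. [12].

### 6.1. Discontinuous links without a dominance margin

On $[0,1]^2$, take noiseless demands
$$f_1=\mathbf 1\{p_2-p_1\ge\theta\},\qquad f_2=\mathbf 1\{p_2-p_1\le\theta\},$$
with $\theta$ uniform on $[0,1/4]$. The inequality in (D) holds with $\kappa=0$. We have $r^*\ge7/4$, whereas $r(p)\le1$ unless $p_2-p_1=\theta$.

Until this equality occurs, each period has two possible outcomes. Given its randomization, a policy can therefore hit at most $2^T$ values of $\theta$. Its average regret is at least $3T/4$.

### 6.2. Unknown signs

On $[0,1]^n$ with $n\ge2$, let $x_j$ equal $p_j$ or $1-p_j$ according to independent fair coin flips. Take noiseless demand
$$f_1(p)=\Big(\tfrac34(1-p_1)+\tfrac1{4(n-1)}\sum_{j\ge2}x_j-\tfrac{15}{16}\Big)_+,$$
and let all other demands be zero. Then (L) holds with $L=1$, and (D) holds with $\kappa=1/2$. Taking $p_1=1/24$ and all $x_j=1$ shows that $r^*\ge1/768$.

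A sale requires the average of the $x_j$ to exceed $3/4$. For a fixed $p$, Hoeffding's inequality bounds the probability of this by $e^{-(n-1)/8}$. Apply a union bound to the prices that the policy charges as long as it sees no sale. For $T\le\frac12e^{(n-1)/8}$, there is no sale at all with probability at least $1/2$, so the average regret is at least $T/1536$. Thus the constant in Corollary 1 must grow at least exponentially in $n$.

### 6.3. A curved set of admissible prices

Let $n\ge2$, and replace $\mathcal P$ by the Euclidean ball with center $\bar p=(3/4,\dots,3/4)$ and radius $1/4$. Let $\theta$ be uniform on the unit vectors with $\theta_1\le0\le\theta_2,\dots,\theta_n$. Put
$$f_1^\theta(p)=\big(\theta\cdot(p-\bar p)-1/4+\eta\big)_+,$$
let the other mean demands be zero, and take standard normal noise. Condition (L) holds with $L=1$.

For fixed $p$ and small $\eta$, the $\theta$ with $f^\theta_1(p)>0$ lie in a spherical cap of probability at most $C_n\eta^{(n-1)/2}$. Apply Lemma 2 with $f^0=0$ and $\eta=c_nT^{-2/(n+3)}$. The regret is at least of order $T^{(n+1)/(n+3)}$, and this exponent exceeds $2/3$ for $n\ge4$.

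## 7. Proofs

We omit the subscript $k$ on $f,g,u,U,I,K$ and $v^\pm$ when the product is fixed.

### 7.1. Proofs of §2

**Proof of Lemma 1.** Within a measurement, the demand errors of a product are martingale differences with conditional variance at most $\sigma^2$. By Chebyshev's inequality, each block average errs by more than $\eta$ with conditional probability at most $1/4$.

The number of such blocks is therefore stochastically dominated by a binomial$(B,1/4)$ variable. By Hoeffding's inequality, the median errs by more than $\eta$ with probability at most $e^{-B/8}\le1/(nT^2)$. There are $n$ products and at most $T$ measurements. ∎

**Proof of Proposition 1.** (i) Put $\eta=\gamma/(8M)$. The measured increment across $W$ is at least $3\gamma/4$, and each bisection retains at least half of it. The measured increment across $[x,x']$ is thus at least $6\eta$, so
$$g(x)\le y-2\eta,\qquad g(x')\ge y+2\eta.$$
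By monotonicity, a high price has index greater than $x$, and a low price has index less than $x'\le x+\omega$. This also holds for $v^+$ and $v^-$.

Along each path, the index is 1-Lipschitz in the parameter. Hence the true index satisfies $|u(q_v)-x|\le\omega$.

(ii) Suppose first that $J\subset[0,1/2]$. Then $J=[|J|,2|J|]$ and $|J|/2\le x\le5/8$. In particular, $\omega\le x/2$ and $x+\omega\le2/3$. Let $u',u''\in K$ after the procedure, and fix $v\in V_k$.

If $q_v=(1-z)v^-+zv$, then $zu'(v)=u'(q_v)\ge x/2$. Thus
$$|u'(v)-u''(v)|\le2\omega/z\le4\omega\,u'(v)/x.$$
If $q_v=(1-z)v+zv^+$, then $z\le u'(q_v)\le2/3$. Thus
$$|u'(v)-u''(v)|\le2\omega/(1-z)\le6\omega.$$
By (2), $u'(p)=\sum_v\lambda_vu'(v)$, and likewise for $u''$. Consequently,
$$|u'(p)-u''(p)|\le4\omega\,u'(p)/x+6N\omega.\tag{5}$$

If $I(p)$ meets $J$, choose $u'$ with $u'(p)\le2|J|\le4x$. Then (5) gives
$$|I(p)|\le2(16+6N)\omega\le\delta/2.$$
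If $W=[1/4,1/2]$, then $x\ge1/4$, so $u'(p)\le4x$ holds for every $p$.

For $J\subset[1/2,1]$, apply the same argument to $1-u'$, $1-u''$ and $1-x$, with $v^-$ and $v^+$ interchanged. The conclusion persists when $K$ shrinks further.

(iii) There are $O(N\log(N/\delta))$ measurements. Each takes $O(\sigma^2M^2\gamma^{-2}\log(nT))$ periods, and $M=O(N|W|/\delta)$. ∎

### 7.2. Proofs of §3

**Proof of Proposition 2.** The initial records are correct. A steep layer has true increment at least $\varepsilon_0$, so Proposition 1 applies to every initial calibration. We now assume that (i) holds at the start of a round. We prove (ii) and (iii) for that round, and then show that it preserves (i).

*Part (ii).* We claim that for each $p\in\mathcal P$ there is $p'\in\mathcal P^\circ$ with
$$p'_k\,g_k\big(u_k(p')-2\delta_0\big)\ge p_kf_k(p)-3\varepsilon\qquad\text{for all }k.\tag{6}$$

Under (L), take $p'=(1-2N\rho)p+2N\rho\bar v$. Every price and every index changes by at most $2N\rho\le\varepsilon/L$. Since also $2\delta_0\le\varepsilon/L$, inequality (6) follows.

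Under (D), $\mathcal P^\circ=[n\rho,1-n\rho]^n$, and we take $p'_j=\max(p_j-n\rho,n\rho)$. If $p_k\ge2n\rho$, then (1) gives $u_k(p')\ge u_k(p)+2\delta_0$, while $p'_k\ge p_k-\varepsilon$. If $p_k<2n\rho$, then $p_kf_k(p)\le\varepsilon$. In both cases (6) holds.

By (i) and (3), $U_k(p')\ge g_k(u_k(p')-2\delta_0)$. The price $p$ chosen in the round therefore satisfies
$$r^*\le\sum_kp_kU_k(p)+4n\varepsilon .$$
If $p$ is tested with accuracy $\eta<1$, then (4) failed at accuracy $2\eta$. Hence $p_k(U_k(p)-f_k(p))\le26\eta$ for all $k$. Since $\varepsilon\le\eta$, this proves (ii). The case $\eta=1$ is trivial.

*Part (iii).* Inequality (4) implies
$$U(p)-f(p)>11\eta/p_k\ge11\eta .\tag{7}$$
In case (II), it follows that
$$U(p)-f(p)>11\gamma,\qquad\varepsilon\le\eta\le\gamma<1.\tag{8}$$

Across a layer that is not steep, $g$ rises by at most $5\varepsilon_0$. Suppose $I(p)$ met only such layers. The initial record at the right endpoint of their union would then give
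$$U(p)-f(p)\le10(m-1)\varepsilon_0+2\varepsilon_0\le10\varepsilon,$$
contrary to (7). So $I(p)$ meets a steep layer $J$.

The initial calibration gives $b-a\le\kappa|J|/16$, and hence $\delta\le\kappa|J|/8$. The interval $W=[a,a+3\delta/\kappa]$ meets $J$ and has length at most $3|J|/8$. Thus $W\subset J^*$. In particular, $1-a>3\delta$ and $\lambda<1$, so the probe is admissible.

It remains to locate $u(q)$, given that $u(p)\in[a,a+\delta]$. Under (L),
$$u(q)=\lambda+(1-\lambda)u(p)\in[a+2\delta,a+3\delta].$$
Under (D), the required bounds follow from (1) if $p_k\ge\lambda$. Otherwise $u(q)=a+2\delta$.

*Part (i).* The record added in case (I) is correct because $a\le u(p)$. The record added in case (II) is correct because $a+2\delta\le u(q)$. In case (IIb) we have $f(q)-f(p)>\gamma\ge\varepsilon$, and both $u(p)$ and $u(q)$ lie in $W$. So Proposition 1 applies, and the true index stays in $K$. ∎

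**Proof of Proposition 3.** When two rounds are compared, primes refer to the later one.

(i) Consider two rounds of type (I) with the same $\eta$, such that $a$ and $a'$ lie in the same bin $[i\delta_0,(i+1)\delta_0)$. Then $b'-2\delta_0\le a'-\delta_0\le a$. The earlier record therefore gives $U'(p')\le f(p)+2\eta$, and (7) yields
$$f(p')<f(p)-9\eta .$$

Extend $g$ by the constant $g(1)$ to the right of 1. All values $f(p)$ arising in this bin lie between $g(i\delta_0)$ and $g((i+2)\delta_0)$. The bin thus accounts for at most
$$1+\frac{g((i+2)\delta_0)-g(i\delta_0)}{9\eta}$$
rounds. The sum over all bins is at most $2/\delta_0+2/(9\eta)=O(1/\delta_0)$. There are $O(\ell)$ values of $\eta$.

(ii) In a round of type (IIa),
$$f(q)\le\tilde f_k+\gamma\le\hat f_k+4\gamma\le f(p)+5\gamma.\tag{9}$$
Suppose two such rounds have the same $(\gamma,\delta)$ and $|a-a'|\le\delta$. Then $b'\le a+2\delta$, so the earlier record and (9) give
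$$U'(p')\le f(p)+5\gamma.$$
Moreover, $u(p)\le a+\delta\le a'+2\delta\le u(q')$. Monotonicity and (9) for the later round give
$$f(p)\le f(q')\le f(p')+5\gamma .$$
Hence $U'(p')-f(p')\le10\gamma$, which contradicts (8).

(iii) Label a round of type (IIb) by $(J,\delta)$, with $J$ as in Proposition 2(iii). In that round, $I(p)$ meets $J$ and has length greater than $\delta/2$. By Proposition 1(ii), this is impossible for every price after the calibration. So no label occurs twice, and there are $O(\ell^2)$ labels. ∎

### 7.3. Proofs of §4.1

**Proof of Theorem 1.** We work on $\mathcal A$. Put
$$Z=\frac{n\Gamma\ell^5}{\varepsilon^2}=\frac{\sigma^2n^2N^3L\,\ell^5}{\kappa^2\varepsilon^2},$$
so that $Z\le n\varepsilon T$. We show that everything before the final commitment loses $O(Z)$.

A single period loses at most $n$. A measurement with accuracy $\eta$ takes $O(\sigma^2\ell/\eta^2)$ periods. We also use $1/\delta_0=O(NL/(\kappa\varepsilon))$.

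*Initial measurements.* There are $O(n\ell)$ of them, each with accuracy $\varepsilon/m$. Together they lose $O(\sigma^2n^2\ell^4/\varepsilon^2)=O(Z)$.

*Calibrations.* Every call has $|W|/\delta\le8/\kappa$. By Proposition 1(iii), a call with rise parameter $\gamma$ loses
$$O\big(\sigma^2nN^3\ell^2/(\kappa^2\gamma^2)\big).$$
There are $O(n\ell)$ initial calls with rise parameter $\varepsilon/m$. By Proposition 3(iii), there are $O(n\ell^2)$ later calls with rise parameter $\varepsilon$. The total is $O(Z)$.

*Tests.* By Proposition 2(ii), the tests in one round lose
$$\sum_\eta O(n\eta\cdot\sigma^2\ell/\eta^2)=O(\sigma^2n\ell/\varepsilon).$$
By Proposition 3(ii), at most $2/\delta$ rounds of type (IIa) share the same $(k,\gamma,\delta)$. Summing over these parameters gives $O(n\ell/\delta_0)$ rounds of this type. There are thus $O(n\ell/\delta_0+n\ell^2)$ rounds of all types, and their tests lose $O(Z)$.

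*Probes in rounds of type (IIa).* We claim that each such probe loses
$$O\Big(\frac{\sigma^2n\ell}{\varepsilon}+\frac{\sigma^2nL\ell\,\lambda}{\varepsilon^2}\Big).\tag{10}$$

Under (L), every price and every index moves by at most $\lambda$ from $p$ to $q$. Hence $r(q)\ge r(p)-2nL\lambda$.

Under (D) with $p_k\ge\lambda$, consider any product $j$. If $p_j\ge\lambda$, its demand does not fall, by (1). If $p_j<\lambda$, its revenue at $p$ is less than $\lambda$. Hence $r(q)\ge r(p)-n\lambda$.

In these two cases, (10) follows from Proposition 2(ii) and $\varepsilon\le\eta\le\gamma$.

Under (D) with $p_k<\lambda$, we have $\gamma>\eta/(2p_k)>\varepsilon/(2\lambda)$. The probe then takes only $O(\sigma^2\ell\lambda^2/\varepsilon^2)$ periods, and (10) follows because $\lambda<1$.

The first term in (10) sums to $O(Z)$, as it did for the tests. For the second term, fix $(k,\gamma,\delta)$. The values of $a$ are more than $\delta$ apart and satisfy $1-a>3\delta$. Summing over these rounds gives
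$$\sum\lambda=\sum\frac{2\delta}{1-a}=O(\ell)\quad\text{under (L)},\qquad\sum\lambda\le\frac4\kappa\quad\text{under (D)}.$$
There are $O(n\ell^2)$ triples $(k,\gamma,\delta)$. The second term therefore sums to $O(\sigma^2n^2L\ell^4/(\kappa\varepsilon^2))=O(Z)$.

*Other probes.* There are $O(n\ell^2)$ probes in rounds of type (IIb), and at most one test or probe is cut off by the horizon. Each loses $O(\sigma^2n\ell/\varepsilon^2)$, for a total of $O(Z)$.

*Commitment.* A price that is charged in all remaining periods was tested with accuracy $\varepsilon$. It loses at most $30n\varepsilon T$.

The loss on $\mathcal A$ is thus $O(n\varepsilon T)$. By Lemma 1, the complement of $\mathcal A$ adds at most $n$ to the regret. If $\varepsilon>1/4$, the loss of any policy is at most $nT\le4n\varepsilon T$. Substituting $\varepsilon\le2(\Gamma\ell^5/T)^{1/3}$ completes the proof. ∎

**Proof of Corollary 1.** We use regret balancing and elimination; compare Pacchiano et al. [14].

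There are $G\le V^{2n}$ guesses for the vertices in (E). Run one copy of $\Psi$ for each guess, with horizon $T$ and using only its own observations. In each cycle, every active copy sets the price once. After each cycle, discard the copies whose cumulative realized revenue is more than $3R_T$ below that of the best active copy.

For each copy, cumulative realized revenue minus cumulative mean revenue is a martingale with variance at most $n^2\sigma^2T$. By Doob's inequality and Theorem 1, outside an event of probability at most
$$1/T+Gn^2\sigma^2T/R_T^2,$$
all these martingales stay within $R_T$ of zero, and a fixed correct copy loses at most $R_T$.

In that case, after $j$ cycles the correct copy has earned at least $jr^*-2R_T$, and no copy has earned more than $jr^*+R_T$. The correct copy is therefore never discarded. Every surviving copy has earned at least $jr^*-5R_T$, and so has lost at most $6R_T$. Each copy thus loses at most $6R_T+n$ in total.

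Since $R_T^3\ge n^3\sigma^2T^2$, the exceptional event adds at most $n+GR_T$ to the regret. The result follows from $n\le R_T$. ∎

### 7.4. Proofs of §4.2

**Proof of Theorem 2.** Constants in this proof may depend on $s$.

It suffices to treat $n=1$ in (a) and $n=4s+1$ in (b). For larger $n$, form as many independent blocks of that size as possible, and give any remaining products zero mean demand. Regret is additive over the blocks. A randomized policy for one block can simulate all the others, so the averaged lower bound applies to each block.

Let $\zeta$ be the convolution of $z\mapsto\max(z,1/3+z/9)$ with a smooth symmetric probability density supported on $[-1/8,1/8]$. On $[0,1]$ it satisfies
$$\zeta(z)\ge\max(z,1/3),\qquad\zeta'(z)\ge1/9,\qquad\zeta(z)=z\ \text{ for }z\ge1/2.$$

*Part (a).* Put $f^0=1/(4\zeta)$. Then $f^0\le3/4$, its slope is at most $-1/36$, and all prices in $[1/2,1]$ are optimal.

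Choose a smooth function $S_0:\mathbb R\to[0,1]$ supported on $[-1,1]$, with $S_0(0)=1$. For $\theta$ uniform on $[1/2,1]$ and $\eta\le1/4$, put
$$f^\theta(p)=f^0(p)+\eta S_0\big((p-\theta)/w\big),\qquad w=72\|S_0'\|_\infty\,\eta^{1/s}.$$
These functions have slope at most $-1/72$ and bounded derivatives up to order $s$. Lemma 2 applies with $A_\theta=[\theta-w,\theta+w]$, $\alpha=4w$ and $\eta=cT^{-s/(2s+1)}$, for a small constant $c$.

*Part (b), step 1: two products with a curve of optimal prices.* For $x\in[-1/4,1]$, define
$$\mu(x)=\frac12+\frac x4-\frac{x^2}{16},\qquad\varphi(x)=\frac14\exp\Big(-\int_{-1/4}^x\frac{d\xi}{\mu(\xi)}\Big).$$
Then $0<\mu<1$, $\;1/8\le\mu'\le9/32$ and $\mu''=-1/8$.

The two products have prices $y$ and $z$. The first has demand $\varphi(y-z/4)$, and
$$\frac{\partial}{\partial y}\big[y\varphi(y-z/4)\big]=\frac{\varphi(y-z/4)}{\mu(y-z/4)}\,\big(\mu(y-z/4)-y\big).$$
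The last factor is positive at $y=0$, negative at $y=1$, and has derivative at most $-1/2$ in $y$. It therefore has a unique zero $\pi(z)$, which is smooth in $z$. Implicit differentiation gives
$$\pi'=-\frac{\mu'}{4(1-\mu')}\in(-1,0),\qquad\pi''=\frac{\mu''}{16(1-\mu')^3}\le-\frac1{128}.\tag{11}$$

The maximal revenue $Q(z)=\max_yy\varphi(y-z/4)$ is smooth, nondecreasing and at most $1/4$. Integrating the derivative above shows that, for some $c_0>0$,
$$y\varphi(y-z/4)\le Q(z)-c_0(y-\pi(z))^2 .$$

Give the second product the demand $(1/3-Q(z))/\zeta(z)$. This is smooth and nonincreasing, with values in $[0,1]$. The joint revenue of the pair is at most $1/3-c_0(y-\pi(z))^2$. It equals $1/3$ whenever $y=\pi(z)$ and $z\in[1/2,1]$.

*Step 2: a product with a hidden gain.* Take $2s$ such pairs, with prices $(y_j,z_j)$, and one further product with price $p_0$. In the reference instance, this product has constant demand $1/2$. Thus
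$$\Delta(p)\ge\frac{1-p_0}2+c_0\sum_j\big(y_j-\pi(z_j)\big)^2.\tag{12}$$

For $\theta$ uniform on $[1/2,1]^{2s}$, define the affine function
$$\iota_\theta(p)=12s(1-p_0)+\sum_j\big[y_j-\pi(\theta_j)-\pi'(\theta_j)(z_j-\theta_j)\big].$$
Let $S$ be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. In instance $\theta$, the further product has demand $h(\iota_\theta(p))$, where
$$h(x)=\tfrac12+\eta S(x/w),\qquad w=\eta^{1/s},\qquad \eta\le 1/2.$$

No link depends on $\theta$. All links have bounded derivatives up to order $s$, and all indices have bounded ranges before normalization. The instance is therefore $(s,L_s)$-smooth.

By (11), the cross-price coefficients of $\iota_\theta$ are positive and sum to at most $4s$, while its own-price coefficient is $-12s$. So (D) holds for this product with $\kappa=1/2$. It also holds for the paired products. All signs are independent of $\theta$, so (E) holds.

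*Step 3: application of Lemma 2.* Condition (i) holds with $A_\theta=\{\iota_\theta>-w\}$. At $p_0=1$, $z=\theta$ and $y_j=\pi(\theta_j)$, the revenue is $r_0^*+\eta$, which gives (ii).

By (11), (12) and the boundedness of $\Delta$,
$$\iota_\theta(p)\le12s(1-p_0)+\sum_j|y_j-\pi(z_j)|-\frac{\|z-\theta\|^2}{256}\le C_1\sqrt{\Delta(p)}-\frac{\|z-\theta\|^2}{256}.$$
Thus $p\in A_\theta$ confines $\theta$ to a ball in $\mathbb R^{2s}$ with squared radius $O(w+\sqrt{\Delta(p)})$. Since $s\ge2$ and $\Delta$ is bounded,
$$P(p\in A_\theta)\le C_2\big(w+\sqrt{\Delta(p)}\big)^s\le C_3\big(\eta+\Delta(p)\big).$$
This is (iii) with $\alpha=C_3\eta$. Taking $\eta=cT^{-1/3}$ with $c$ small proves (b). ∎

**Proof of Theorem 3.** After one calibration we use local polynomial approximation, as Wang et al. [16] do for one product. Constants may depend on $\mathcal P,s,L,\sigma$. By Lemma 1 it suffices to bound the loss on $\mathcal A$.

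Put $\delta=\frac14T^{-1/(2s+1)}$ and $\xi=L(2\delta)^s$. For each $k$, run $\mathrm{CAL}(k,[1/4,1/2],1/(4L),\delta)$. By Proposition 1, this takes $O(\ell^2/\delta^2)$ periods and gives $|I_k(p)|\le\delta$ for all $p$.

For product $k$, divide $\mathcal P$ into the cells $\{p:i\delta\le a_k(p)<(i+1)\delta\}$. Let $\phi(p)\in\mathbb R^d$ list the monomials in $p$ of degree less than $s$. A Taylor expansion of $g_k$ at $i\delta$ gives a vector $c^*$ such that, on the cell,
$$|f_k(p)-c^*\cdot\phi(p)|\le\xi .$$
The norm of $c^*$ is bounded by a known constant $C_1$.

For each cell keep a convex set $E$, initially the ball of radius $C_1+L$ about the origin. When a price $p$ in the cell is measured with accuracy $\eta$, keep those $c\in E$ with $|c\cdot\phi(p)-\hat f_k|\le\eta+2\xi$. Since $\|\phi(p)\|\le\sqrt d$, the set $E$ always contains the ball of radius $\xi/\sqrt d$ about $c^*$.

Let $E_k(p)$ be the set for the cell of product $k$ that contains $p$. In each round, choose $p$ to maximize
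$$\sum_kp_k\max_{c\in E_k(p)}c\cdot\phi(p)$$
to within $\xi$. Let $w$ be the largest of the lengths of the intervals $\{c\cdot\phi(p):c\in E_k(p)\}$. Then $r^*-r(p)\le n(w+3\xi)$.

If $w\le16d\xi$, charge $p$ in all remaining periods. This loses $O(T\xi)$. Otherwise, measure $p$ with accuracy $\min(1,w/(8d))$. This loses $O(\ell/\xi)$, because $w$ is bounded.

After such a measurement, the set attaining $w$ is intersected with a strip whose thickness is at most a fraction $1/(2d)$ of its width. A hyperplane section of a convex body in $\mathbb R^d$ has $(d-1)$-dimensional volume at most $d$ times the volume of the body divided by its width normal to the hyperplane. To see this, join the section to two extreme points to form cones inside the body. The intersection therefore at least halves the volume.

Each set can be halved $O(\ell)$ times, so there are $O(\ell/\delta)$ rounds. The total loss is
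$$O\big(\ell^2\delta^{-2}+\ell^2\delta^{-s-1}+T\delta^s\big)=O\big(T^{(s+1)/(2s+1)}\ell^2\big).\qquad∎$$

### 7.5. Proof of §4.3

**Proof of Lemma 2.** Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{i\le t}\Delta(p(i))\le\eta T$. The event $\{t\le\tau\}$ is determined before the demand of period $t$ is observed. Let $N_\theta$ count the periods $t\le\tau$ with $p(t)\in A_\theta$.

Write $P_0$ and $P_\theta$ for the laws of the policy's randomization and its observations up to $\tau$. By (iii), the average of $E_0N_\theta$ over $\theta$ is at most $2\alpha T$. By Markov's inequality, the average of $P_0(N_\theta>T/4)$ is at most $8\alpha\le1/4$.

By (i) and the chain rule, $\mathrm{KL}(P_0\|P_\theta)\le\eta^2E_0N_\theta/2$. The inequalities of Pinsker and Jensen bound the average total variation distance by $\sqrt{\alpha\eta^2T/2}\le1/4$. Hence the average of $P_\theta(N_\theta\le T/4)$ is at least $1/2$.

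By (i) and (ii), the loss in instance $\theta$ is at least
$$\frac{\eta T}2+\sum_{t\le T}\Delta(p(t))-\eta\,\#\{t\le T:p(t)\in A_\theta\}.$$
If $\tau<T$, this is at least $\eta T/2$. If $\tau=T$ and $N_\theta\le T/4$, it is at least $\eta T/4$. The loss is never negative, so the average regret is at least $\eta T/8$. ∎
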